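\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Rad}{\mathfrak{R}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
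\DeclareMathOperator{\Var}{Var}

\newcommand{\proofbutton}[1]{\hyperref[proof:#1]{\textnormal{\footnotesize\textsf{[proof $\to$]}}}}
\newcommand{\stmtbutton}[1]{\hyperref[#1]{\textnormal{\footnotesize\textsf{[$\leftarrow$ statement]}}}}

\title[A short proof of the two-layer law of robustness]{A short proof of the law of robustness for two-layer networks with arbitrary weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A conjecture of Bubeck, Li and Nagaraj predicts that a two-layer network of width $m$ cannot fit $n$ noisy labels unless its Lipschitz constant is at least of order $\sqrt{n/m}$, however large its weights are. Shmalo proved this, up to a logarithm, for continuous piecewise-linear activations. That proof puts the network in canonical form, bounds the canonical parameters by a rigidity argument, and covers the resulting class.

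We give a short proof of the same theorem that needs none of these steps and treats spherical and Gaussian data together. The Maurey--Pisier rotation replaces the values of a network at $n$ points by its gradients. The vector of gradients is short because the network is Lipschitz, and it lies in one of a small number of low-dimensional subspaces because the activation is piecewise linear. The Cauchy--Schwarz inequality finishes the argument. The constants are explicit, and the logarithm improves from $\log(Cmnd/\eps)$ to $1+\log(1+n/d)$, where $d$ is the dimension and $\eps$ is the margin below the noise level.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A small network may be able to memorize noise, but only by being steep. For one hidden layer, Bubeck, Li and Nagaraj \cite{BLN} proposed a precise form of this tradeoff. Given an activation $\psi$, consider the width-$m$ networks with an affine skip connection,
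\begin{equation}\label{eq:class}
\NN_m=\Bigl\{f(x)=\sum_{k=1}^{m}a_k\,\psi(\inn{w_k}{x}+b_k)+\inn{v}{x}+c\;:\;a_k,b_k,c\in\R,\ w_k,v\in\R^d\Bigr\}.
\end{equation}

\begin{conjecture}[Bubeck--Li--Nagaraj \cite{BLN}, Conjecture 1]\label{conj:bln}
Suppose that $\psi$ is Lipschitz. Draw $n$ independent points from the uniform measure on $\Sd$ or from $N(0,I_d/d)$, and label them by independent uniform signs. Then, with high probability, all interpolants $f\in\NN_m$ have $\Lip_{\Sd}(f)\ge c\sqrt{n/m}$.
\end{conjecture}

Bubeck and Sellke \cite{BS} obtained this rate, up to a logarithm, for general parametric classes with polynomially bounded parameters. They combine concentration of measure with a net of the parameter space. Wu, Huang and Zhang \cite{WHZ} and Peter \cite{Peter1,Peter2} treat other data models, and their parametric laws also depend on a bound for the parameters. Shmalo \cite{Shmalo} removed that bound for the class \eqref{eq:class} with piecewise-linear $\psi$. The proof in \cite{Shmalo}, the only one we know of, still uses a net. Most of its work goes into constructing the net: a canonical form, rigidity lemmas on the ball and on the sphere, bounds on the affine part, and an entropy estimate with a dyadic treatment of small spherical caps.

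Here we prove Shmalo's theorem without a net. We also make no use of the concentration inequality for Lipschitz functions. The results we quote are three textbook facts: the count of subsets cut out by halfspaces, the Rademacher generalization bound, and the contraction lemma. They are stated in Sections~\ref{sec:sub} and~\ref{sec:floor}.

\subsection{Standing notation and conventions}\label{ssec:notation}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix. The closed ball of radius $2$ about the origin is $B_2$. The Lipschitz constant of $f|_D$ in the Euclidean metric is $\Lip_D(f)$.
\item $\psi$ is continuous and piecewise linear with $K$ pieces. Its breakpoints are $\tau_1<\dots<\tau_{K-1}$ and its slopes, from left to right, are $s_0,\dots,s_{K-1}$. We set
\[
\bar m:=(K-1)m+1,\qquad \Lambda:=1+\log(1+n/d).
\]
\item For $i\le n$, the $\xi_i$ are uniform signs and the $g_i,h_i$ have law $N(0,I_d/d)$. They are independent of each other and of the data.
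\end{itemize}
The pairs $(x_i,y_i)_{i\le n}$ are i.i.d., with $|y_i|\le1$ and $\sigma^2:=\EE\Var(y\mid x)\in(0,1]$. The labels may depend on the inputs. As in \cite{Shmalo}, there are two models:
\begin{itemize}
\item[(S)] $x_i$ is uniform on $\Sd$, $d\ge3$, and $D=\Sd$;
\item[(G)] $x_i\sim N(0,I_d/d)$ and $D=B_2$.
\end{itemize}
The hypotheses below force $d\ge3$ in model (G) too, so we assume $d\ge3$ throughout.

\subsection{The result}

\begin{theorem}[Fixed-width law]\label{thm:main}
Let $0<\eps\le\sigma^2$, $0<\delta<1$ and $n\ge800\,\eps^{-2}\log(8/\delta)$. In model (G) suppose also that $d\ge2\log(8n/\delta)$. Then, outside an event of probability at most $\delta$, the following implication holds for all $f\in\NN_m$:
\begin{equation}\label{eq:law}
\frac1n\sum_{i=1}^n\bigl(f(x_i)-y_i\bigr)^2\le\sigma^2-\eps
\qquad\Longrightarrow\qquad
\Lip_D(f)\ge\frac{\eps}{200}\sqrt{\frac{n}{\bar m\Lambda}}.
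\end{equation}
\end{theorem}
\proofbutton{main}

Since $\Lambda\le\log(2en)\le\log(800\,\bar mnd/\eps)$, the conclusion gives
\[
\Lip_D(f)\ge c_0\eps\sqrt{\frac{n}{\bar m\log(C_0\bar mnd/\eps)}},\qquad c_0=\frac1{200},\quad C_0=800 .
\]
This is \cite[Theorem~1.2]{Shmalo}, under the same hypotheses.

The width can also be chosen after seeing the data. Let $k(f)\ge0$ be the least width of a ReLU network \eqref{eq:class} that agrees with $f$ on $D$. This is at most the number of kink hyperplanes counted in \cite[Theorem~1.5]{Shmalo}, so the next statement recovers that theorem as well.

\begin{corollary}[Kink-count law]\label{cor:kink}
In Theorem~\ref{thm:main}, strengthen the sample-size condition to $n\ge800\,\eps^{-2}\log(8(n+1)/\delta)$. Then, outside an event of probability at most $\delta$, the implication \eqref{eq:law} holds with $\bar m=k(f)+1$ for all networks $f$ with $k(f)\le n$.
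\end{corollary}
\proofbutton{kink}

\subsection{Guide to the results}
Theorem~\ref{thm:main} rests on five statements, all proved in Appendix~\ref{app:proofs}.
\begin{itemize}
\item \ref{lem:sub} --- the gradients lie in few subspaces of low dimension. \proofbutton{sub}
\item \ref{lem:rot} --- the rotation inequality, from values to gradients. \proofbutton{rot}
\item \ref{lem:max} --- the largest projection of a Gaussian vector. \proofbutton{max}
\item \ref{prop:rad} --- the three lemmas combined into a complexity bound. \proofbutton{rad}
\item \ref{lem:floor} --- a class of small complexity cannot fit noise. \proofbutton{floor}
\end{itemize}

\subsection{The idea of the proof}

It is enough to show that $L$-Lipschitz networks correlate poorly with random signs. After centering, the quantity to bound is $\sup_f\sum_i\xi_i(f(x_i)-\EE f)$. For Gaussian inputs, rotate each input into an independent copy and integrate the derivative. Position and velocity are independent at every moment of the rotation, so the problem becomes that of bounding
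\[
\sup_f\ \inn{\Gamma_f}{h},\qquad \Gamma_f=\bigl(\nabla f(g_1),\dots,\nabla f(g_n)\bigr),\quad h=(h_1,\dots,h_n).
\]
The vector $\Gamma_f\in\R^{nd}$ has length at most $L\sqrt n$. Once we know on which side of each kink each $g_i$ lies, $\Gamma_f$ is confined to a linear subspace of dimension at most $\bar md$, and there are $e^{O(\bar md\Lambda)}$ such subspaces. The coordinates of $h$ have variance $1/d$, so its projections onto all of them have length $O(\sqrt{\bar m\Lambda})$. The supremum is therefore $O(L\sqrt{n\bar m\Lambda})$, whereas fitting requires it to be of order $\eps n$. The size of the weights never enters, because a subspace already allows coefficients of every size. To accommodate the domain $D$, we first compose $f$ with the nearest-point map onto $D$.

The ingredients are known; our contribution is their combination. The rotation is due to Maurey and Pisier \cite[Chapter~2]{Pisier}. Counting activation patterns is classical \cite{Cover,BH}. It is used to linearize two-layer ReLU networks in \cite{PE}, and to bound Lipschitz constants of random networks in \cite{GSTV}. In the regime $n\approx d$, the argument of \cite[Section~4.2]{BLN} already pairs gradients lying in a small subspace with differences of data points. The link between laws of robustness and Rademacher complexity appears in \cite{BS,WHZ}. The projection onto $B_2$ and the elementary bound $\sup_D|f|\le2+4L$ are taken from \cite{Shmalo}.

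\section{The gradient subspaces}\label{sec:sub}

Define $P:\R^d\to D$ by
\[
P(x)=\frac{x}{\|x\|}\quad\text{in model (S)},\qquad
P(x)=\frac{x}{\max(1,\|x\|/2)}\quad\text{in model (G)},
\]
with $P(0)\in D$ arbitrary in the first case. In both models $P(x_i)$ has the same law as $P(g_i)$. This law gives mass zero to every hyperplane, since it is a mixture of an absolutely continuous measure and the uniform measure on a sphere.

The map $P$ is locally Lipschitz on $\R^d\setminus\{0\}$ and smooth off a null set. Write $J(x)$ for its Jacobian matrix. In model (G), $P$ is the projection onto a convex set, so $\|J\|\le1$. In model (S), $\|J(x)\|=1/\|x\|$, and $\EE\|g_i\|^{-2}=d\,\EE[1/\chi_d^2]=d/(d-2)$. In both models, therefore,
\begin{equation}\label{eq:J}
\EE\|J(g_i)\|^2\le3.
\end{equation}

By a \emph{halfspace} we mean a set $\{x:\inn wx+b>0\}$, where $w=0$ is allowed. Halfspaces have VC dimension $d+1$. By the Sauer--Shelah lemma \cite[Chapter~3]{MRT}, for any $z_1,\dots,z_n\in\R^d$,
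\begin{equation}\label{eq:sauer}
\#\bigl\{\{i:z_i\in H\}:H\text{ a halfspace}\bigr\}\le\sum_{j=0}^{d+1}\binom nj\le\binom{n+d+1}{d+1}\le e^{(d+1)\Lambda}.
\end{equation}
The last step is the inequality $\binom Nr\le(eN/r)^r$.

Fix one parameterization for each $f\in\NN_m$. Let $Z_f$ be the union of the finitely many hyperplanes $\{x:\inn{w_k}x+b_k=\tau_j\}$ with $w_k\ne0$.

\begin{lemma}[Gradient subspaces]\label{lem:sub}
Fix points $g_1,\dots,g_n$ at which $P$ is differentiable. There is a family $\VV$ of at most $e^{\bar m(d+1)\Lambda}$ linear subspaces of $\R^{nd}$, each of dimension at most $\bar md$, with the following property. If $f\in\NN_m$ and no $P(g_i)$ lies in $Z_f$, then $F=f\circ P$ is differentiable at every $g_i$, and $\Gamma_F:=(\nabla F(g_i))_{i\le n}$ satisfies
\[
\Gamma_F\in\bigcup_{V\in\VV}V,\qquad \|\Gamma_F\|^2\le\Lip_D(f)^2\sum_{i=1}^n\|J(g_i)\|^2 .
\]
\end{lemma}
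\proofbutton{sub}

\section{Rademacher complexity of the Lipschitz ball}\label{sec:rad}

We need two standard facts about Gaussian vectors, and we include their proofs. The first is the Maurey--Pisier inequality in the form suited to our problem.

\begin{lemma}[Rotation]\label{lem:rot}
Let $\FF$ be a countable, uniformly bounded family of functions on $\R^d$, each locally Lipschitz on $\R^d\setminus\{0\}$ and differentiable almost everywhere. Then
\[
\EE\sup_{F\in\FF}\sum_{i=1}^n\xi_i\bigl(F(g_i)-\EE F(g_i)\bigr)\le\frac\pi2\,\EE\sup_{F\in\FF}\Bigl|\sum_{i=1}^n\inn{\nabla F(g_i)}{h_i}\Bigr|.
\]
\end{lemma}
\proofbutton{rot}

\begin{lemma}[Largest projection]\label{lem:max}
Let $h\sim N(0,I_{nd}/d)$, and let $\VV$ be a finite nonempty family of subspaces of $\R^{nd}$ of dimension at most $r$. If $\Pi_V$ denotes the orthogonal projection onto $V$, then
\[
\EE\max_{V\in\VV}\|\Pi_Vh\|^2\le\frac{4\log|\VV|+2r}{d}.
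\]
\end{lemma}
\proofbutton{max}

The Rademacher complexity of a class $\FF$ is $\Rad(\FF):=\EE\sup_{F\in\FF}\frac1n\sum_i\xi_iF(x_i)$. For $L>0$ put
\[
\FF_L:=\bigl\{f\circ P:\ f\in\NN_m,\ \Lip_D(f)\le L,\ \sup\nolimits_D|f|\le2+4L\bigr\}.
\]
Since $C(D)$ is separable, $\FF_L$ has a countable subset that is dense in the uniform norm. Suprema of sample averages and of expectations over $\FF_L$ are unchanged on passing to this subset, and in particular they are measurable.

\begin{proposition}[Complexity bound]\label{prop:rad}
In both models, for all $L>0$,
\[
\Rad(\FF_L)\le\frac2{\sqrt n}+12L\sqrt{\frac{\bar m\Lambda}{n}}.
\]
\end{proposition}
\proofbutton{rad}

\section{The noise floor}\label{sec:floor}

We pass from complexity to training error by the usual two facts of learning theory. Neither involves networks or the geometry of the inputs.
\begin{itemize}
\item[(R1)] \emph{Generalization bound} \cite[Theorem~3.3]{MRT}. Let $z_1,\dots,z_n$ be i.i.d., let $\GG$ be a countable class of measurable $[0,1]$-valued functions, and let $\eta\in(0,1)$. With probability at least $1-\eta$, all $G\in\GG$ satisfy
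\[
\EE G(z_1)\le\frac1n\sum_iG(z_i)+2\,\EE\sup_{G'\in\GG}\frac1n\sum_i\xi_iG'(z_i)+\sqrt{\frac{\log(1/\eta)}{2n}}.
\]
\item[(R2)] \emph{Contraction} \cite[Lemma~26.9]{SSBD}. If $T\subset\R^n$ is bounded and $\phi_1,\dots,\phi_n:\R\to\R$ are $1$-Lipschitz, then $\EE\sup_{t\in T}\sum_i\xi_i\phi_i(t_i)\le\EE\sup_{t\in T}\sum_i\xi_it_i$.
\end{itemize}

\begin{lemma}[Noise floor]\label{lem:floor}
Fix $L>0$ and $\delta\in(0,1)$. With probability at least $1-\delta/2$, all $F\in\FF_L$ satisfy
\[
\frac1n\sum_{i=1}^n\bigl(F(x_i)-y_i\bigr)^2\ge\sigma^2-8\,\Rad(\FF_L)-\sqrt{\frac{8\log(2/\delta)}{n}}.
\]
\end{lemma}
\proofbutton{floor}

\section{Sharpness and scope}\label{sec:scope}

\paragraph{The logarithm.} The factor $\Lambda$ comes only from the count \eqref{eq:sauer}. It is bounded when $n=O(d)$. In that range Theorem~\ref{thm:main}, with $\sigma^2=1$ and $\eps=\frac12$, gives the rate of Conjecture~\ref{conj:bln} for spherical data at every width, with a constant depending on $K$. For $n\approx d$ this rate was proved in \cite[Section~4.2]{BLN} for the Lipschitz constant on all of $\R^d$, and for general activations. We do not remove the logarithm when $n\gg d$. For sufficiently large samples in model (S), a separate argument \cite[Theorem~7.5]{Shmalo} gives a logarithm that does not involve $n$; we do not reprove that refinement.

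\paragraph{Upper bounds.} For sign labels and $n\le cd$, the constructions in \cite[Sections~3.1--3.2]{BLN} give a linear interpolant with Lipschitz constant $O(\sqrt n)$ and a width-$n$ ReLU interpolant with Lipschitz constant $O(1)$ on the sphere. In this regime Theorem~\ref{thm:main} is thus sharp, up to a constant, at both ends of the range of widths.

\paragraph{Activation.} Piecewise linearity is used only through formula \eqref{eq:grad} below, which writes $\nabla f$ as a sum of $\bar m$ constant vectors, each switched on in a halfspace. There is no such formula for a general Lipschitz activation, and we make no claim about that case.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:intro}}

\phantomsection\label{proof:main}
\begin{proof}[Proof of Theorem~\textup{\ref{thm:main}}]\stmtbutton{thm:main}
Put $L:=\frac\eps{200}\sqrt{n/(\bar m\Lambda)}$.

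\emph{Step 1 (no member of $\FF_L$ fits).} Since $\log(8/\delta)>2$, we have $\sqrt n\ge40/\eps$. Proposition~\ref{prop:rad} and the sample-size condition give
\[
8\,\Rad(\FF_L)+\sqrt{\frac{8\log(2/\delta)}n}\le\frac{16\eps}{40}+\frac{96\eps}{200}+\frac\eps{10}<\eps .
\]
By Lemma~\ref{lem:floor}, with probability at least $1-\delta/2$ every $F\in\FF_L$ has empirical squared error greater than $\sigma^2-\eps$.

\emph{Step 2 (the inputs lie in $D$).} In model (S) this is automatic. In model (G), Markov's inequality and the identity $\EE e^{\chi_d^2/4}=2^{d/2}$ give
\[
\PP(\text{some }x_i\notin B_2)\le n\,\PP(\chi_d^2>4d)\le n\,2^{d/2}e^{-d}\le ne^{-d/2}\le\delta/8 .
\]

\emph{Step 3 (conclusion).} The events of Steps 1 and 2 both hold with probability at least $1-\delta$. Suppose that they hold, and that some $f\in\NN_m$ with $\Lip_D(f)\le L$ has empirical squared error at most $\sigma^2-\eps$. As $\sigma^2\le1$, some $i$ has $|f(x_i)-y_i|\le1$, and so $|f(x_i)|\le2$. The diameter of $D$ is at most $4$, so $\sup_D|f|\le2+4L$ and $f\circ P\in\FF_L$. But $f\circ P$ agrees with $f$ on $D$ and hence has the same empirical error. This contradicts Step 1.
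\end{proof}

\phantomsection\label{proof:kink}
\begin{proof}[Proof of Corollary~\textup{\ref{cor:kink}}]\stmtbutton{cor:kink}
Carry out Step 1 for ReLU networks of each width $0,1,\dots,n$, with $\delta/(n+1)$ in place of $\delta$, and carry out Step 2 once. The total failure probability is at most $\delta/2+\delta/8$. Given $f$, apply Step 3 to a ReLU network of width $k(f)$ that agrees with $f$ on $D$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:sub}}

\phantomsection\label{proof:sub}
\begin{proof}[Proof of Lemma~\textup{\ref{lem:sub}}]\stmtbutton{lem:sub}
Call $S\subset\{1,\dots,n\}$ a \emph{pattern} if $S=\{i:P(g_i)\in H\}$ for some halfspace $H$. For each $\bar m$-tuple of patterns put
\[
V(S_1,\dots,S_{\bar m}):=\Bigl\{\Bigl(J(g_i)^\top\sum_{l:\,i\in S_l}u_l\Bigr)_{i\le n}\;:\;u_1,\dots,u_{\bar m}\in\R^d\Bigr\},
\]
and let $\VV$ be the family of these sets. Each is a linear image of $\R^{\bar md}$, and $|\VV|\le e^{\bar m(d+1)\Lambda}$ by \eqref{eq:sauer}.

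Away from the breakpoints, $\psi'(t)=s_0+\sum_{j=1}^{K-1}(s_j-s_{j-1})\one\{t>\tau_j\}$. Units with $w_k=0$ are constant. So $f$ is differentiable at every $x\notin Z_f$, with
\begin{equation}\label{eq:grad}
\nabla f(x)=\Bigl(v+s_0\sum_{k=1}^ma_kw_k\Bigr)+\sum_{k=1}^m\sum_{j=1}^{K-1}\one\{\inn{w_k}x+b_k>\tau_j\}\,(s_j-s_{j-1})a_kw_k .
\end{equation}
The right side has the form $\sum_{l=1}^{\bar m}\one\{x\in H_l\}\,u_l$, with vectors $u_l\in\R^d$ and halfspaces $H_l$, one of which is $\R^d$. By the chain rule, $\nabla F(g_i)=J(g_i)^\top\nabla f(P(g_i))$. Hence $\Gamma_F\in V(S_1,\dots,S_{\bar m})$ for $S_l=\{i:P(g_i)\in H_l\}$.

Finally, $P$ takes values in $D$, so $|F(x)-F(g_i)|\le\Lip_D(f)\,\|P(x)-P(g_i)\|$ for all $x$. Letting $x\to g_i$ gives $\|\nabla F(g_i)\|\le\Lip_D(f)\,\|J(g_i)\|$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:rad}}

\phantomsection\label{proof:rot}
\begin{proof}[Proof of Lemma~\textup{\ref{lem:rot}}]\stmtbutton{lem:rot}
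Since $\EE F(g_i)=\EE F(h_i)$, Jensen's inequality bounds the left side by $\EE\sup_F\sum_i\xi_i(F(g_i)-F(h_i))$. Join $h_i$ to $g_i$ by the arc
\[
\gamma_i(\theta)=g_i\sin\theta+h_i\cos\theta,\qquad \gamma_i'(\theta)=g_i\cos\theta-h_i\sin\theta,\qquad 0\le\theta\le\pi/2 .
\]
The Gaussian law is invariant under rotations and sign changes. So for each fixed $\theta$, the family $(\gamma_i(\theta),\xi_i\gamma_i'(\theta))_{i\le n}$ has the same law as $(g_i,h_i)_{i\le n}$.

Almost surely $g_i$ and $h_i$ are linearly independent, so the arcs avoid the origin and every $F\circ\gamma_i$ is Lipschitz. By Fubini's theorem and the countability of $\FF$, it is also almost sure that for almost every $\theta$, every $F$ is differentiable at every $\gamma_i(\theta)$. Thus, almost surely, for all $F\in\FF$,
\[
\sum_i\xi_i\bigl(F(g_i)-F(h_i)\bigr)=\int_0^{\pi/2}\sum_i\inn{\nabla F(\gamma_i(\theta))}{\xi_i\gamma_i'(\theta)}\,d\theta .
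\]
Bound the integrand by the supremum over $F$ of its absolute value, and take expectations. For every $\theta$, that supremum has expectation $\EE\sup_F|\sum_i\inn{\nabla F(g_i)}{h_i}|$.
\end{proof}

\phantomsection\label{proof:max}
\begin{proof}[Proof of Lemma~\textup{\ref{lem:max}}]\stmtbutton{lem:max}
The variable $d\|\Pi_Vh\|^2$ is chi-squared with at most $r$ degrees of freedom. By Jensen's inequality,
\[
\exp\Bigl(\frac d4\,\EE\max_V\|\Pi_Vh\|^2\Bigr)\le\sum_V\EE e^{d\|\Pi_Vh\|^2/4}\le|\VV|\,2^{r/2}\le|\VV|\,e^{r/2}.\qedhere
\]
\end{proof}

\phantomsection\label{proof:rad}
\begin{proof}[Proof of Proposition~\textup{\ref{prop:rad}}]\stmtbutton{prop:rad}
Let $\FF$ be a countable dense subset of $\FF_L$, and write each $F\in\FF$ as $f\circ P$ with $f$ as in the definition of $\FF_L$. Almost surely, $P$ is differentiable at every $g_i$, and no $P(g_i)$ lies in any of the countably many sets $Z_f$. Condition on such $g_1,\dots,g_n$, take $\VV$ from Lemma~\ref{lem:sub}, and put $h=(h_1,\dots,h_n)$.

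If $\Gamma_F\in V$, then $\inn{\Gamma_F}h=\inn{\Gamma_F}{\Pi_Vh}$. By Lemma~\ref{lem:sub} and the Cauchy--Schwarz inequality,
\[
\sup_{F\in\FF}|\inn{\Gamma_F}h|\le L\Bigl(\sum_i\|J(g_i)\|^2\Bigr)^{1/2}\max_{V\in\VV}\|\Pi_Vh\| .
\]
The family $\VV$ does not depend on $h$. Since $d\ge3$ and $\Lambda\ge1$, Lemma~\ref{lem:max} gives
\[
\EE_h\max_{V\in\VV}\|\Pi_Vh\|^2\le\frac{4\bar m(d+1)\Lambda+2\bar md}{d}\le8\bar m\Lambda .
\]
Integrate first over $h$ and then over the $g_i$, using Jensen's inequality and \eqref{eq:J}:
\[
\EE\sup_{F\in\FF}|\inn{\Gamma_F}h|\le L\sqrt{3n}\,\sqrt{8\bar m\Lambda}\le5L\sqrt{n\bar m\Lambda}.
\]

Because $P(x_i)$ and $P(g_i)$ have the same law, $n\Rad(\FF_L)=\EE\sup_{F\in\FF}\sum_i\xi_iF(g_i)$. Subtract and add the mean of $F$, which is at most $2+4L$ in absolute value. The members of $\FF$ are locally Lipschitz away from $0$ and, by Lemma~\ref{lem:sub}, differentiable almost everywhere. So Lemma~\ref{lem:rot} applies, and
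\[
n\Rad(\FF_L)\le\frac\pi2\cdot5L\sqrt{n\bar m\Lambda}+(2+4L)\,\EE\Bigl|\sum_i\xi_i\Bigr|\le12L\sqrt{n\bar m\Lambda}+2\sqrt n .
\]
The last step uses $\EE|\sum_i\xi_i|\le\sqrt n$, $\bar m\Lambda\ge1$ and $5\pi/2<8$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:floor}}

\phantomsection\label{proof:floor}
\begin{proof}[Proof of Lemma~\textup{\ref{lem:floor}}]\stmtbutton{lem:floor}
It suffices to treat $F$ in a countable dense subset of $\FF_L$. Put $\clip(t)=\max(-1,\min(1,t))$ and $\ell(t,y)=\frac14(\clip(t)-y)^2$. For $|y|\le1$, the loss $\ell$ takes values in $[0,1]$ and is $1$-Lipschitz in $t$. By (R2), applied conditionally on the data,
\[
\EE\sup_F\frac1n\sum_i\xi_i\,\ell(F(x_i),y_i)\le\Rad(\FF_L).
\]
So by (R1), with probability at least $1-\delta/2$, all $F$ satisfy
\[
\EE\,\ell(F(x),y)\le\frac1n\sum_i\ell(F(x_i),y_i)+2\,\Rad(\FF_L)+\sqrt{\frac{\log(2/\delta)}{2n}}.
\]
The left side is at least $\sigma^2/4$, because $\EE[y\mid x]$ minimizes the mean squared error among functions of $x$. On the right side, $\ell(t,y)\le\frac14(t-y)^2$. Multiplying by $4$ gives the claim.
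\end{proof}

\end{document}
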